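\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\softmax}{softmax}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On The Representation Of Markov Random Fields\\ By Perturb-Argmax Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturb-Argmax models of high-dimensional structures add noise to local potentials and return the maximizing configuration. They are used in place of Markov random fields, although maximization usually destroys conditional independence. We ask when a fixed local noise is complete, meaning that every positive Markov random field on the graph is obtained from some choice of local potentials. For every chordal graph we construct independent clique perturbations that generate exactly these fields. The representation is minimal, its likelihood is explicit, and its maximizer is independent of its maximal value. Complete perturbations with this independence property exist only on chordal graphs. Without assuming it, we prove that a planar graph on thirteen vertices, and every graph containing it as an induced minor, has no complete local perturbation, however the noise variables depend on each other. It follows that a Perturb-Argmax model representing all Ising models on the $N\times N$ grid needs $\Theta(N^2\log N)$ interacting pairs of variables, the same order as a triangulation of the grid.
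\end{abstract}

\section{Introduction}

A Perturb-Argmax model turns an optimization algorithm into a probability distribution. When the outcomes are configurations of many variables, it is infeasible to perturb each outcome separately. The parameters and the noise are then placed on the cliques of a graph, so that a sample costs one call to a solver such as dynamic programming or graph cuts \cite{PY,TAZ}.

Cohen Indelman and Hazan \cite{CH} study which distributions Perturb-Argmax models represent when every outcome has its own parameter. In that setting the choice of noise hardly matters: Gumbel and Gaussian noise both represent every positive distribution, uniquely up to an additive constant. On a graph, the underlying convexity argument shows only that the model can match clique marginals \cite{Berthet}. It says nothing about the joint distribution, and local perturbations are known to create non-local dependencies, even on trees \cite{GHJ}. This leaves a basic question. Can a well-chosen local noise represent the Markov random fields that the model is meant to replace?

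The answer depends on the graph.
\begin{enumerate}
\item Every chordal graph, and so every chain and tree, has an explicit local perturbation whose Perturb-Argmax distributions are exactly its positive Markov random fields (Theorem~\ref{thm:chordal}). The choice of noise now matters: Gaussian-Argmax already fails on three variables (Proposition~\ref{prop:iid}).
\item No local perturbation is complete on a graph that contains three four-cycles with a common hub as an induced minor (Theorem~\ref{thm:obstruction}). The noise may have any dependence and any tails, and the parameters may be any function of the target distribution. Two characterizations of chordal graphs follow (Theorem~\ref{thm:char}).
\item On the $N\times N$ grid, potentials and noise of bounded range cannot represent all Ising models. The necessary and sufficient number of interacting pairs is $\Theta(N^2\log N)$ (Theorem~\ref{thm:grid}).
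\end{enumerate}
For non-chordal graphs that avoid the obstruction, such as a single four-cycle, we exclude only those complete perturbations whose maximizer is independent of the maximal value. Whether other complete perturbations exist on these graphs remains open.

Section~\ref{sec:background} defines completeness and minimality relative to a graph. Section~\ref{sec:chordal} gives the construction, which absorbs the randomness of max-sum messages into the noise of the next clique. Section~\ref{sec:nonchordal} derives the obstruction from a differential identity that holds for every noise distribution. Supporting proofs are in the Appendix.

\section{Related work}

Perturb-and-MAP random fields were introduced by Papandreou and Yuille \cite{PY}; see also \cite{TAZ}. They reproduce Gibbs distributions exactly when every configuration has its own Gumbel variable, or when the variables are independent. Hazan et al.\ \cite{HOSMJ} obtain exact Gibbs samples from low-dimensional perturbations by a sequential rejection procedure that uses many maximizations. We study the distribution of a single maximizer.

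The closest work is by Gane, Hazan and Jaakkola \cite{GHJ}. They show that low-order perturbation models have high-order dependencies, so that a tree with i.i.d.\ edge noise typically does not give a tree-structured distribution, and they propose learning dependent noise. L\'azaro-Gredilla et al.\ \cite{LDG} observe empirically that the fit to a Gibbs distribution improves greatly when the perturbed potentials may differ from the Gibbs potentials. Our results allow both dependent noise and a change of potentials. For unstructured models, the representation results of \cite{CH} have counterparts in discrete choice theory \cite{HS}.

The construction uses the probabilistic form of Gauss's multiplication formula \cite{Gordon}. Additive decompositions of Gumbel variables also underlie nested logit models \cite{Cardell}, where a common term makes utilities dependent. Here a common term is completed to a vector with independent coordinates. Independence of the maximizer and the maximum is a classical property of Gumbel noise \cite{FLMW}. The identity behind our obstruction was suggested by comparing maximum-entropy distributions with the rational barycentric coordinates of a polytope \cite{Warren}. Chordality is known to characterize the graphical models with rational maximum likelihood estimates \cite{GMS}. Our proofs use neither of these last two results.

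\section{Background}\label{sec:background}

\subsection{Markov random fields and local perturbations}

Let $G=(V,E)$ be a finite graph and $\X=\prod_{i\in V}\X_i$, where each alphabet $\X_i$ is finite and contains $\{0,1\}$. All results hold for every such choice of alphabets unless stated otherwise. Let $\Theta_G\subseteq\R^{\X}$ be the space of functions $\theta(x)=\sum_C\theta_C(x_C)$, where $C$ ranges over the maximal cliques. By the Hammersley--Clifford theorem \cite{Lauritzen}, the positive Markov random fields on $G$ form the set
\[
\M_G=\{\softmax(\theta):\theta\in\Theta_G\},\qquad \softmax(\theta)(x)\propto e^{\theta(x)}.
\]
A field is \emph{pairwise} if $\theta$ is a sum of vertex and edge terms. For binary alphabets these are the Ising models.

A \emph{local perturbation} on $G$ is a random element $\gamma$ of $\Theta_G$ such that $\gamma(x)-\gamma(x')$ has no atoms whenever $x\ne x'$. This condition serves to exclude ties, and it holds whenever $\gamma$ has a density on $\Theta_G$. The law of $\gamma$ does not depend on the parameters. Its Perturb-Argmax distributions are
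\[
p_\theta(x)=\P\big[x=\arg\max(\theta+\gamma)\big],\qquad\theta\in\Theta_G.
\]

\subsection{Completeness and minimality on a graph}

We call a local perturbation
\begin{enumerate}
\item[I.] \emph{complete} if every $p\in\M_G$ equals $p_\theta$ for some $\theta\in\Theta_G$;
\item[II.] \emph{minimal} if $p_\theta=p_\tau$ implies that $\theta-\tau$ is constant;
\item[III.] \emph{decoupled} if $\arg\max(\theta+\gamma)$ and $\max(\theta+\gamma)$ are independent for every $\theta\in\Theta_G$.
\end{enumerate}
When $G$ is a single clique, I and II are the properties studied in \cite{CH}, with parameters taken modulo constants. In that case the Gumbel-max trick gives all three. Recall that $\xi$ is \emph{standard Gumbel} if $e^{-\xi}$ is exponential with mean one. For i.i.d.\ standard Gumbel variables $\xi_i$ and $T>0$, the maximizer of $w_i+T\xi_i$ has law $\softmax(w/T)$. The maximum is independent of the maximizer and equals $T\log\sum_ie^{w_i/T}+T\xi$, with $\xi$ standard Gumbel.

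\subsection{Junction trees}

A graph is \emph{chordal} if it has no induced cycle of length at least four. Its maximal cliques can then be arranged in a rooted tree in which the cliques containing any given vertex form a subtree \cite{Lauritzen}. Let $S_C$ be the intersection of $C$ with its parent, which is empty at the root, and let $R_C=C\setminus S_C$. The sets $R_C$ partition $V$, and every $p\in\M_G$ satisfies
\begin{equation}\label{eq:factor}
p(x)=\prod_Cp(x_{R_C}\mid x_{S_C}).
\end{equation}

\section{Perturb-Argmax distributions on chordal graphs}\label{sec:chordal}

With Gumbel noise on a leaf clique, the maximizing values of its private variables are independent of the message that it sends. The message is random, however. Each of its entries is added to several entries of the parent clique, and this makes those entries dependent. We choose the noise of the parent so that the sum has independent Gumbel entries again.

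\begin{lemma}[Common factors of independent Gumbel variables]\label{lem:factor}
Let $\pi_j:I\to I_j$, $j=1,\dots,k$, be maps of finite sets such that every fiber of $\pi_j$ has size $n_j\ge2$. Let $\xi^j\in\R^{I_j}$ be independent arrays of i.i.d.\ standard Gumbel variables. There is a random vector $\eta\in\R^I$ with a density, independent of these arrays, such that
\[
\eta_i+\sum_{j=1}^k\frac{\xi^j_{\pi_j(i)}}{k\,n_j},\qquad i\in I,
\]
are i.i.d.\ standard Gumbel variables.
\end{lemma}

Appendix~\ref{app:factor} gives an explicit formula for $\eta$. For $k=0$ we take $\eta$ itself to be i.i.d.\ standard Gumbel.

Fix a rooted junction tree of a chordal graph. Let $k_C$ be the number of children of $C$. Define scales by
\[
T_{\rm root}=1,\qquad T_D=\frac{T_C}{k_C\,|\X_{C\setminus S_D}|}\quad\text{for each child $D$ of $C$}.
\]
Independently for each $C$, draw $\eta^C$ with the law given by Lemma~\ref{lem:factor} for the projections $\X_C\to\X_{S_D}$ onto the separators of its children. Their fibers have size at least two because $C\not\subseteq D$. Set
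\begin{equation}\label{eq:noise}
\gamma(x)=\sum_CT_C\,\eta^C(x_C).
\end{equation}
The tables $\eta^C$ have a joint density, so $\gamma$ is a local perturbation. For $\theta=\sum_C\theta_C$, define from the leaves to the root
\begin{equation}\label{eq:messages}
w_C(x_C)=\theta_C(x_C)+\sum_{D\text{ child of }C}v_D(x_{S_D}),\qquad
v_C(x_{S_C})=T_C\log\sum_{x_{R_C}}e^{w_C(x_C)/T_C}.
\end{equation}

\begin{theorem}[Completeness and minimality on chordal graphs]\label{thm:chordal}
On a chordal graph $G$, the perturbation \eqref{eq:noise} is complete, minimal and decoupled, and $\{p_\theta:\theta\in\Theta_G\}=\M_G$. Explicitly,
\begin{equation}\label{eq:law}
p_\theta(x)=\prod_C\exp\Big(\frac{w_C(x_C)-v_C(x_{S_C})}{T_C}\Big),
\end{equation}
and $\max(\theta+\gamma)-v_{\rm root}$ is standard Gumbel. The parameters that represent $p\in\M_G$ are exactly
\begin{equation}\label{eq:inverse}
\theta(x)=\sum_CT_C\log p(x_{R_C}\mid x_{S_C})+{\rm const}.
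\end{equation}
\end{theorem}

\begin{proof}
Max-sum dynamic programming computes the random messages
\begin{equation}\label{eq:maxsum}
M_C(x_{S_C})=\max_{x_{R_C}}\Big\{\theta_C(x_C)+T_C\eta^C(x_C)+\sum_{D\text{ child of }C}M_D(x_{S_D})\Big\}.
\end{equation}
Call the maximizing argument $A_C(x_{S_C})$ a pointer, and let $\kappa_C(x_{R_C}\mid x_{S_C})$ be the factor of $C$ in \eqref{eq:law}. We prove two claims by induction from the leaves.
\begin{enumerate}
\item[(a)] The array $\xi^C=(M_C-v_C)/T_C$ has standard Gumbel entries, and $A_C(x_{S_C})$ has law $\kappa_C(\cdot\mid x_{S_C})$.
\item[(b)] The entries of $\xi^C$, together with all pointers of $C$ and of its descendants, are mutually independent.
\end{enumerate}
Different children use disjoint sets of noise tables. By induction, $\eta^C$, the entries of the children's arrays $\xi^D$, and the pointers strictly below $C$ are mutually independent. The expression in braces in \eqref{eq:maxsum} equals $w_C+T_CZ$, where
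\[
Z(x_C)=\eta^C(x_C)+\sum_{D\text{ child of }C}\frac{T_D}{T_C}\,\xi^D(x_{S_D}).
\]
By Lemma~\ref{lem:factor}, $Z$ has i.i.d.\ standard Gumbel entries. It is also independent of the pointers strictly below $C$. Different values of $x_{S_C}$ use disjoint entries of $Z$, so the Gumbel-max trick gives (a) and (b).

The global maximizer equals $x$ exactly when $A_C(x_{S_C})=x_{R_C}$ for every $C$. Claims (a) and (b) therefore give \eqref{eq:law}, so $p_\theta\in\M_G$. They also show that the maximum $v_{\rm root}+\xi^{\rm root}$ is independent of the maximizer.

Since the kernels $\kappa_C$ are normalized, they are the conditional distributions $p_\theta(x_{R_C}\mid x_{S_C})$. The sum $\sum_CT_C\log\kappa_C=\sum_C(w_C-v_C)$ telescopes to $\theta-v_{\rm root}$. Hence $p_\theta=p$ implies \eqref{eq:inverse}, which proves minimality. Conversely, given $p\in\M_G$, take $\theta_C=T_C\log p(x_{R_C}\mid x_{S_C})$. Then every $v_C$ vanishes, and \eqref{eq:factor} and \eqref{eq:law} give $p_\theta=p$.
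\end{proof}

Thus the likelihood and the parameter map are both computed by message passing. The scales decrease geometrically along the tree, but $T_C\ge(2q)^{-|V|}$ when the alphabets have size at most $q$. Indeed, along a path from the root the sets $C\setminus S_D$ are disjoint, and $\sum_Ck_C\le|V|$. The theorem concerns representation and gives no faster sampler than the junction tree algorithm.

\subsection{Incompleteness of Gaussian-Argmax}

The interchangeability of noise distributions in \cite{CH} ends at the smallest connected graph that is not a clique.

\begin{proposition}\label{prop:iid}
On the binary path $1-2-3$, let $\gamma(x)=U(x_1,x_2)+W(x_3,x_2)$. Suppose that the eight entries are i.i.d., with a positive continuous density and a moment generating function that is finite near zero. Then $\gamma$ is complete if and only if the entries are Gumbel, with any location and scale.
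\end{proposition}

See Appendix~\ref{app:iid} for the proof.

\section{Perturb-Argmax distributions on non-chordal graphs}\label{sec:nonchordal}

We now allow the Perturb-Argmax model to use a graph $G'$ that differs from the graph $G$ of the target fields. Both have vertex set $V$. A graph $H$ \emph{embeds in} $(G,G')$ if there are disjoint nonempty sets $B_v\subseteq V$, $v\in V(H)$, with three properties:
\begin{itemize}
\item each $B_v$ is connected in $G$;
\item if $vw$ is an edge of $H$, then an edge of $G$ joins $B_v$ and $B_w$;
\item if $v\ne w$ are not adjacent in $H$, then no edge of $G'$ joins $B_v$ and $B_w$.
\end{itemize}
For $G'=G$ this says that $H$ is an induced minor of $G$.

Let $G^\star$ consist of three disjoint copies of $G$ and one more vertex, the \emph{hub}, adjacent to all their vertices. It is the graph of three $G$-structured blocks that are independent given a class variable. We write $C_4$ for the four-cycle, so $C_4^\star$ has thirteen vertices.

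\begin{theorem}[Incompleteness of every local perturbation]\label{thm:obstruction}
Suppose that $C_4^\star$ embeds in $(G,G')$. For every local perturbation on $G'$, some pairwise field on $G$ lies outside the closure of $\{p_\theta:\theta\in\Theta_{G'}\}$. In particular, a graph with $C_4^\star$ as an induced minor has no complete local perturbation.
\end{theorem}

\subsection{Reduction to independent sets}

A \emph{hard-core law} on $H$ gives each independent set $I$ a probability proportional to $\prod_{v\in I}\lambda_v$, where all $\lambda_v>0$. Let $\HC(H)$ be the closure of the set of these laws. We use the standard fact that taking the mean of the indicator vector $1_I$ maps the hard-core laws homeomorphically onto the interior of the convex hull of these vectors \cite[Section~3]{WJ}. In particular, an element of $\HC(H)$ whose mean is interior is the unique hard-core law with that mean.

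Suppose that $H$ embeds in $(G,G')$. For an independent set $I$ of $H$, let $x^I$ equal $1$ on $\bigcup_{v\in I}B_v$ and $0$ elsewhere. The sets $B_v$ that meet a given clique of $G'$ are indexed by a clique of $H$, and $I$ contains at most one vertex of that clique. Hence every function in $\Theta_{G'}$, restricted to the configurations $x^I$, is affine in $1_I$. In particular,
\begin{equation}\label{eq:restrict}
\gamma(x^I)=\zeta_*+\sum_{v\in I}\zeta_v .
\end{equation}
For $y\in\R^{V(H)}$, let $q_y$ be the law of the independent set that maximizes $\sum_{v\in I}(y_v+\zeta_v)$.

\begin{lemma}[Restriction to independent sets]\label{lem:restrict}
If the closure of $\{p_\theta:\theta\in\Theta_{G'}\}$ contains all pairwise fields on $G$, then $q_y\in\HC(H)$ for every $y$. If in addition $G'=G$ and $\gamma$ is decoupled, then the maximizing set is independent of $\zeta_*+\max_I\sum_{v\in I}(y_v+\zeta_v)$.
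\end{lemma}

Appendix~\ref{app:restrict} proves the lemma.

\subsection{A differential identity and its multipliers}

Label $C_4$ cyclically by $1,2,3,4$. Its independent sets are $\emptyset,1,2,3,4,13,24$. For $z=(u,y)\in\R\times\R^4$, give $I$ the score $s_I(z)=u+\sum_{i\in I}y_i$. Add an eighth alternative, the hub, with score $0$. Let $M(z)$ be the largest of the eight scores, and let $e_I(z)$ indicate that $I$ is the unique winner.

A \emph{wheel model} is a random vector $\zeta\in\R^5$ such that, for every $z$, the winner at $z+\zeta$ is almost surely unique. Write
\[
p_I(z)=\E\,e_I(z+\zeta),\qquad r=\sum_Ip_I,\qquad m_i=\sum_{I\ni i}p_I,\qquad
\Phi(z)=\E[M(z+\zeta)-M(\zeta)].
\]
The last integrand is bounded for each $z$, so no moments are needed. By dominated convergence, the $p_I$ are continuous and the convex function $\Phi$ is $C^1$, with $\nabla\Phi=(r,m)$. We call the model \emph{Markov} if $(p_I/r)_I\in\HC(C_4)$ on the open set $\Omega=\{r>0\}$.

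For fixed $y$, the function $r$ increases from $0$ to $1$ with $u$. As $u\to-\infty$, $\Phi$ decreases to $c_-=-\E M(\zeta)\in[-\infty,0]$, which does not depend on $y$. Therefore, with $J=(c_-,\infty)$,
\begin{equation}\label{eq:coordinates}
(u,y)\mapsto(\Phi(u,y),y)\quad\text{is a $C^1$ diffeomorphism from $\Omega$ onto $J\times\R^4$.}
\end{equation}

For a vector of functions $f=(f_I)_I$, define in the sense of distributions
\[
\D f=(\partial_u-\partial_2)(\partial_u-\partial_4)f_{13}+\partial_1\partial_3\Big(f_{24}-\sum_If_I\Big).
\]

\begin{lemma}[Differential identity]\label{lem:identity}
We have $\D e=0$. Consequently, for every event $A$ that does not depend on $z$, the functions $f_I(z)=\E[1_A\,e_I(z+\zeta)]$ satisfy $\D f=0$. In particular, $\D p=0$.
\end{lemma}

A \emph{multiplier} is a continuous function $g:J\to\R$ of locally bounded variation such that $\D(g(\Phi)p)=0$ on $\Omega$. The multipliers form a vector space that contains the constants. Formally, the coefficient of $g''$ in $\D(g(\Phi)p)$ is
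\[
\sigma=(r-m_2)(r-m_4)p_{13}-m_1m_3(r-p_{24}).
\]
In a Markov wheel model,
\begin{equation}\label{eq:sigma}
\sigma=p_\emptyset\,p_{13}\,p_{24}.
\end{equation}
By homogeneity and continuity it suffices to check this for $p_I=\prod_{i\in I}\lambda_i$. With $L=(1+\lambda_1)(1+\lambda_3)$, we then have
\[
\sigma=\lambda_1\lambda_3\big[(L+\lambda_4)(L+\lambda_2)-L(L+\lambda_2+\lambda_4)\big]=\lambda_1\lambda_2\lambda_3\lambda_4.
\]
This nonzero coefficient makes the multipliers solve a second-order linear ordinary differential equation.

\begin{lemma}[Dimension of the multipliers]\label{lem:multipliers}
The multipliers of a Markov wheel model form a space of dimension at most two.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:identity} and~\ref{app:multipliers}, with no smoothness assumption on the noise. They imply that the law of the winning set must depend on the threshold that it has to beat.

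\begin{lemma}[Dependence on the threshold]\label{lem:threshold}
No Markov wheel model has the form $p_I(u,y)=r(u,y)\,b_I(y)$.
\end{lemma}

\begin{proof}
Suppose that one does. Write the level set $\{\Phi=c\}$ as $u=U(c,y)$. The gradient $\nabla_yU=-m/r$ does not depend on $c$, so $U(c,y)=t(c)-f(y)$ with $f(0)=0$. Hence $\Phi(u,y)=\Phi(u+f(y),0)$, and $r(u,y)=R(u+f(y))$ for the continuous distribution function $R=r(\cdot,0)$. For $s=0,1,2$ we obtain, on $\Omega$,
\[
p(u-s,y)=g_s(\Phi(u,y))\,p(u,y),\qquad g_s(c)=\frac{R(t(c)-s)}{R(t(c))}.
\]
Each $g_s$ is a ratio of continuous monotone functions with a positive denominator. Since $\D$ commutes with translations, $g_0,g_1,g_2$ are multipliers. Lemma~\ref{lem:multipliers} gives coefficients, not all zero, with $\sum_s\alpha_sR(t-s)=0$ whenever $R(t)>0$. The equation also holds when $R(t)=0$, by monotonicity. Thus the product of $\sum_s\alpha_se^{i\omega s}$ and the characteristic function of $R$ vanishes identically. A characteristic function is nonzero near $\omega=0$, so all $\alpha_s$ vanish, a contradiction.
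\end{proof}

\subsection{Incompleteness and the characterization of chordal graphs}

We apply Lemma~\ref{lem:multipliers} a second time. In $C_4^\star$, the conditional laws of two of the cycles provide multipliers for the third.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Suppose that the conclusion fails. By Lemma~\ref{lem:restrict}, $q_y\in\HC(C_4^\star)$ for every $y$. An independent set of $C_4^\star$ is either the hub alone or a triple of independent sets of $C_4$. Subtract the perturbed weight of the hub from all scores. The parameters become $(u,y^1,y^2,y^3)$, where $-u$ is the parameter of the hub and $y^j\in\R^4$ belongs to block $j$. Define $r$, $m$, $\Phi$, $J$ and $\Omega$ for this system as before. Then \eqref{eq:coordinates} holds with $\R^{12}$ in place of $\R^4$.

Given that the hub loses, the three winning sets are independent, with laws in $\HC(C_4)$. Indeed, this holds for hard-core laws and passes to limits. Fixing the parameters of two blocks therefore gives a Markov wheel model for the remaining block. The maxima of the fixed blocks are absorbed into the noise of $u$, and the function $\Phi$ of this wheel model is the restriction of the present $\Phi$, up to a constant.

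\emph{Step 1: the conditional law of block $j$ depends only on $y^j$ and $\Phi$.} Fix $y^j$ and an independent set $I$ of $C_4$. Let $A$ be the event that $I$ has the largest perturbed weight within block $j$. This event does not depend on the other parameters. As a function of those parameters, define
\[
\Phi_A=\E\big[1_A\,(M(z+\zeta)-M(\zeta))\big],
\]
and on $\Omega$ let $\beta=\P[A\mid\text{the hub loses}]$. Then $\partial_u\Phi_A=\beta r$. For a vertex $i$ of another block, conditional independence gives $\partial_i\Phi_A=\beta m_i$. So $\nabla\Phi_A=\beta\nabla\Phi$ in these parameters. In the coordinates \eqref{eq:coordinates}, $\Phi_A$ is therefore a $C^1$ function of the level $c$ alone, and $\beta$ is its derivative. We write
\[
\beta=g_{j,y^j,I}(\Phi).
\]
This function is continuous. It has locally bounded variation because $\beta r$ and $r$ are monotone in $u$.

\emph{Step 2: two blocks cannot both depend on the level.} Suppose that $g_2=g_{2,y^2,I_2}$ and $g_3=g_{3,y^3,I_3}$ are both nonconstant on $J$. Let $A_2,A_3$ be the corresponding events, and consider the wheel model of block $1$ at these values of $y^2,y^3$. Apply Lemma~\ref{lem:identity} to $A_2$, $A_3$ and $A_2\cap A_3$. By conditional independence, the resulting vectors are $g_2(\Phi)p$, $g_3(\Phi)p$ and $(g_2g_3)(\Phi)p$. Hence $1,g_2,g_3,g_2g_3$ are multipliers.

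By Lemma~\ref{lem:multipliers}, they all lie in the span of $1$ and $g_2$. So $g_3$ is a nonconstant affine function of $g_2$, and $g_2^2$ lies in the same span. Then $g_2$ takes at most two values, which is impossible for a nonconstant continuous function on an interval.

\emph{Step 3: conclusion.} The choices of $(y^2,I_2)$ and $(y^3,I_3)$ were arbitrary. Hence, for some $j\in\{2,3\}$, all the functions $g_{j,y^j,I}$ are constant. The wheel model of block $j$ then has the form excluded by Lemma~\ref{lem:threshold}.
\end{proof}

\begin{theorem}[Characterization of chordal graphs]\label{thm:char}
For any finite graph $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is chordal.
\item[(ii)] $G$ has a complete and decoupled local perturbation.
\item[(iii)] $G^\star$ has a complete local perturbation.
\end{enumerate}
\end{theorem}

\begin{proof}
If $G$ is chordal then so is $G^\star$, and Theorem~\ref{thm:chordal} gives (ii) and (iii). Otherwise, splitting an induced cycle into four arcs shows that $C_4$ is an induced minor of $G$. Then $C_4^\star$ is an induced minor of $G^\star$, and Theorem~\ref{thm:obstruction} excludes (iii).

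Suppose that (ii) holds for this $G$, and apply Lemma~\ref{lem:restrict} with $H=C_4$. Let $Z$ be an independent standard Gaussian variable, which prevents ties with the hub. Then $(\zeta_*+Z,\zeta_1,\dots,\zeta_4)$ is a wheel model with $p_I(u,y)=r(u,y)q_y(I)$ and $q_y\in\HC(C_4)$. This contradicts Lemma~\ref{lem:threshold}.
\end{proof}

Consequently, among the graph classes closed under disjoint unions and adding a hub, the chordal graphs are the largest in which every member has a complete local perturbation.

\subsection{The cost of a complete representation on grids}

The graph $C_4^\star$ consists of three wheels sharing a vertex, so it is planar. Every planar graph is a minor of a grid \cite{RS}. It is also an induced minor of the grid with half the mesh size: delete the centers of the faces, the unused vertices and the midpoints of the unused edges. Thus $C_4^\star$ is an induced minor of the $K\times K$ grid for an absolute constant $K$, and no larger grid has a complete local perturbation.

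The same holds for every graph whose treewidth is large enough in terms of its maximum degree, since Korhonen \cite{Korhonen} proved that such graphs contain the $K\times K$ grid as an induced minor. For grids we can also determine how many interactions must be added.

\begin{theorem}[Representation of grid models]\label{thm:grid}
Let $G$ be the $N\times N$ grid. Consider the graphs $G'$ on the same vertices that have a local perturbation representing every pairwise field on $G$. The smallest number of edges of such a graph is $\Theta(N^2\log N)$. Moreover, for an absolute $c>0$ and all large $N$, every such graph has at least $cN^2$ edges of length at least $cN$. The lower bounds hold even if the fields are only required to lie in the closure of the model.
\end{theorem}

\begin{proof}
Nested dissection gives a chordal supergraph of $G$ with $O(N^2\log N)$ edges \cite{George}. Theorem~\ref{thm:chordal} then gives the upper bound.

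For the lower bounds, measure lengths in the maximum norm. Take a box of side $3K\ell$ and divide it into $K\times K$ cells of side $3\ell$. On each side of each cell choose independently and uniformly one of the $\ell$ middle positions, using one choice for a side shared by two cells. The \emph{frame} of a cell is the union of the four grid lines that cross the cell perpendicularly to its sides at the chosen positions.

Each frame is connected, and the frames of cells with a common side are joined by a grid edge. The frames of two cells without a common side are independent, and their distance exceeds $\ell$. A given vertex lies in the frame of its cell with probability at most $4/\ell$.

Take an induced minor model of $C_4^\star$ in the $K\times K$ grid and replace each vertex by its frame. By Theorem~\ref{thm:obstruction}, the result is never an embedding in $(G,G')$. So, for every outcome, some edge of $G'$ joins the frames of two cells without a common side. Any one edge does so with probability at most $16/\ell^2$. The box therefore contains at least $\ell^2/16$ edges of $G'$ with length strictly between $\ell$ and $3K\ell$.

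If $3K\ell\le N$, the grid contains at least $N^2/(36K^2\ell^2)$ disjoint boxes. Hence $G'$ has at least $N^2/(576K^2)$ edges with length in this range. The ranges are disjoint for $\ell=1,3K,(3K)^2,\dots$, and $\lfloor\log N/\log 3K\rfloor$ of these values are admissible. Summing over them proves the first lower bound. The largest of them proves the second.
\end{proof}

\appendix

\section{Chordal graphs}

\subsection{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

Write $\Gamma_a$ for a gamma variable of shape $a$ and unit scale. Comparing Mellin transforms, Gauss's multiplication formula states that, with independent factors,
\begin{equation}\label{eq:gauss}
\Gamma_a\overset{d}{=}n\prod_{l=0}^{n-1}\Gamma_{(a+l)/n}^{1/n}.
\end{equation}
Draw the following variables independently of each other and of the arrays $\xi^j$.
\begin{itemize}
\item For each $j$ and $b\in I_j$, a uniform point $(Q_{ij})_{i\in\pi_j^{-1}(b)}$ of the probability simplex on the fiber.
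\item For each $j$ and $b\in I_j$, a variable $W_{jb}$ distributed as $n_j\prod_{l=1}^{n_j-1}\Gamma_{1+l/n_j}^{1/n_j}$.
\item For each $i$ and $j<k$, a variable $\beta_{ij}\sim{\rm Beta}(j/k,1-j/k)$. Set $\beta_{ik}=1$.
\end{itemize}
Define
\[
\eta_i=-\log k-\frac1k\sum_{j=1}^k\log\big(\beta_{ij}\,Q_{ij}\,W_{j,\pi_j(i)}\big).
\]
By \eqref{eq:gauss} with $a=n=n_j$, the variable $W_{jb}\exp(-\xi^j_b/n_j)$ has law $\Gamma_{n_j}$. Multiplying it by an independent uniform point of the simplex gives $n_j$ independent unit exponentials. Therefore
\[
E_{ij}=Q_{ij}\,W_{j,\pi_j(i)}\exp\big(-\xi^j_{\pi_j(i)}/n_j\big)
\]
are independent unit exponentials over all pairs $(i,j)$. The products $\beta_{ij}E_{ij}$ are then independent, with laws $\Gamma_{j/k}$. By \eqref{eq:gauss} with $a=1$ and $n=k$, the variables $E_i=k\prod_j(\beta_{ij}E_{ij})^{1/k}$ are independent unit exponentials. The sum in the lemma is $-\log E_i$.

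Finally, $n_1\ge2$, so $W_{1b}$ has a density. Hence so does the vector $(Q_{i1}W_{1b})_i$ on each fiber of $\pi_1$. Thus $\eta$ is a sum of independent vectors, one of which has a density on $\R^I$. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}\label{app:iid}

For Gumbel entries, normalize the scale to one. Given $p\in\M_G$, take
\[
\theta(x)=\log p(x_1\mid x_2)+\log p(x_3\mid x_2)+hx_2.
\]
The four pointers of the leaves are independent of each other and of the leaf messages. So $p_\theta$ has the required conditional law given $x_2$. As $h$ varies, $\P[x_2=1]$ takes every value in $(0,1)$. This proves completeness.

Conversely, suppose that $\gamma$ is complete, and fix $\alpha\in\R$. Let $S=\max_a\{U(a,0)+\alpha a\}$, and let $\chi$ be the maximizing $a$ minus its mean. Define $S',\chi'$ in the same way from $W$, and put $Z=S+S'-U(0,1)-W(0,1)$. Apply Lemma~\ref{lem:restrict} with $H=G$ and $y=(\alpha,t,\alpha)$. It shows that $\chi$ and $\chi'$ are independent given $Z>t$. By symmetry,
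\[
\E[\chi\chi'1_{Z>t}]=\frac{(\E[\chi1_{Z>t}])^2}{\P[Z>t]}\ge0.
\]
Since $\E[\chi\chi']=0$, the integral of the left side over $t\in\R$ is $\E[\chi\chi'Z]$. Expanding $Z$ and using independence shows that this is zero. The left side is continuous, so it vanishes for all $t$. If $\varphi$ is the characteristic function of one entry, it follows that
\[
0=\E[\chi\chi'e^{i\omega Z}]=\big(\E[\chi e^{i\omega S}]\big)^2\varphi(-\omega)^2 .
\]
The function $\varphi$ is analytic, so its real zeros are isolated. Hence $\E[\chi e^{i\omega S}]$ vanishes identically. As $\chi$ takes only two values, it is independent of $S$.

Let $f$ and $F$ be the density and distribution function of an entry. Independence means that $f(t-\alpha)F(t)$ is proportional, as a function of $t$, to $f(t)F(t-\alpha)$. This holds for every $\alpha$, so all translates of the positive continuous function $f/F$ are proportional. Therefore $f/F=Ce^{-\lambda t}$. Integrability at $+\infty$ forces $\lambda>0$, and $F(t)=\exp(-(C/\lambda)e^{-\lambda t})$. \qed

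\section{Non-chordal graphs}

\subsection{Proof of Lemma~\ref{lem:restrict}}\label{app:restrict}

Let $\Pi(x)$ count the violations of the following constraints:
\begin{itemize}
\item $x_i\in\{0,1\}$ for all $i$, and $x_i=0$ outside $\bigcup_vB_v$;
\item $x_i=x_j$ on the edges of $G$ inside each $B_v$;
\item $(x_i,x_j)\ne(1,1)$ on the edges of $G$ between $B_v$ and $B_w$, when $vw$ is an edge of $H$.
\end{itemize}
This is a pairwise function on $G$ whose zeros are exactly the configurations $x^I$. Choose $i_v\in B_v$ and set
\[
\theta_{y,t}(x)=\sum_vy_v1[x_{i_v}=1]-t\,\Pi(x).
\]

\emph{Every hard-core law $q$ equals some $q_y$.} Identify $I$ with $x^I$. Then $q$ is the limit of $\softmax(\theta_{\log\lambda,t})$ as $t\to\infty$, so $p_{\theta_n}\to q$ for some $\theta_n\in\Theta_{G'}$. Let $y_n$ be the linear part of $I\mapsto\theta_n(x^I)$. With probability tending to one, the global maximizer is one of the $x^I$, and it then agrees with the maximizer over independent sets. Hence $q_{y_n}\to q$. Since $q(\emptyset)>0$ and $q(\{v\})>0$, both signs of $y_{n,v}+\zeta_v$ have probability bounded away from zero for large $n$. So $y_n$ is bounded. The absence of ties makes $q_y$ continuous in $y$, and any limit point of $y_n$ represents $q$.

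\emph{Every $q_y$ is a limit of hard-core laws.} Write $a(I)=\sum_{v\in I}a_v$ and
\[
F(y)=\E\big[\max_I(y+\zeta)(I)-\max_I\zeta(I)\big].
\]
This function is convex, and $\mu=\nabla F(y)$ is the mean of $1_I$ under $q_y$. Fix an interior mean $\mu_1$ and let $\mu_n=(1-1/n)\mu+\mu_1/n$. Each $\mu_n$ is interior, so it is the mean of a hard-core law $q_{y_n}$. Let $I_n$ and $I^*$ be the maximizers at $y_n$ and at $y$, for the same noise, and set
\[
\Delta_n=(y+\zeta)(I^*)-(y+\zeta)(I_n)\ge0.
\]
With $F^*$ the convex conjugate of $F$,
\[
\E\Delta_n=F(y)-F(y_n)+\langle y_n-y,\mu_n\rangle=F(y)+F^*(\mu_n)-\langle y,\mu_n\rangle.
\]
The right side is a convex function of $\mu_n$ that vanishes at $\mu$. Hence $\E\Delta_n\le\E\Delta_1/n\to0$. On the event $I_n\ne I^*$, the variable $\Delta_n$ is at least the gap between the two best scores at $y$. This gap is almost surely positive and does not depend on $n$. Therefore $\P[I_n\ne I^*]\to0$, and $q_y\in\HC(H)$.

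\emph{Independence.} Let $G'=G$. For each realization of $\gamma$ and all large $t$, the maximizer and maximum of $\theta_{y,t}+\gamma$ equal those over the configurations $x^I$. Independence is preserved under this almost sure limit. \qed

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

Put $y_0=-u$, $D=\partial_0+\partial_2$ and $D'=\partial_0+\partial_4$. With $t^+=\max(t,0)$, define
\begin{align*}
a&=y_1^++y_3^+, & P&=\{y_1>0,\ y_3>0\},\\
b&=\max(y_0,\ y_2^++y_4^+), & Q&=\{y_2>0,\ y_4>0\}\cup\{y_0>y_2^++y_4^+\}.
\end{align*}
Almost everywhere, $e_{13}=1_P1[a>b]$. The function $1+e_{24}-\sum_Ie_I$ indicates that the winner is $24$ or the hub, and it equals $1_Q1[b>a]$. We must therefore show that
\begin{equation}\label{eq:toshow}
D'D\big(1_P1[a>b]\big)+\partial_1\partial_3\big(1_Q1[b>a]\big)=0.
\end{equation}
Here $a$ and $P$ involve only $y_1,y_3$, while $b$ and $Q$ involve only $y_0,y_2,y_4$. Direct differentiation gives $\partial_1a\,\partial_3a=1_P$, $\partial_1\partial_3a=0$, and
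\[
Db=1[y_2>0\text{ or }y_0>y_4^+],\qquad D'b=1[y_4>0\text{ or }y_0>y_2^+],\qquad Db\,D'b=1_Q.
\]
Also $1-Db=1[y_2<0]\,\big(1[y_0<y_4]+1[y_4\le y_0<0]\big)$ almost everywhere. Since $D'$ annihilates functions of $y_0-y_4$ and $y_2$,
\[
D'Db=\delta(y_0)\,1[y_2<0,\ y_4<0].
\]
This measure is supported where $b=0$.

Let $k$ be a smooth distribution function whose density is even and supported in $[-\epsilon,\epsilon]$. Then
\begin{align*}
D'D\big(1_P\,k(a-b)\big)&=1_P1_Q\,k''(a-b)-1_P\,k'(a)\,\delta(y_0)\,1[y_2<0,\ y_4<0],\\
\partial_1\partial_3\big(1_Q\,k(b-a)\big)&=1_P1_Q\,k''(b-a).
\end{align*}
The terms with $k''$ cancel because $k''$ is odd. The remaining term tends to zero as a distribution when $\epsilon\to0$, since
\[
\int_Pk'(a)\,dy_1dy_3=\int_0^\epsilon t\,k'(t)\,dt\le\epsilon.
\]
The functions being differentiated converge boundedly and almost everywhere to those in \eqref{eq:toshow}. This proves $\D e=0$. The assertion for an event $A$ follows by translation and Fubini's theorem. \qed

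\subsection{Proof of Lemma~\ref{lem:multipliers}}\label{app:multipliers}

\emph{Every level contains a point with $\sigma>0$.} Fix $c_0\in J$. By dominated convergence, $\Phi(tz)/t\to M(z)$ as $t\to\infty$. So the closed convex set $\{\Phi\le c_0\}$ has recession cone $\{z:s_I(z)\le0\text{ for all }I\}$. The linear function $\frac17\sum_Is_I$ is negative at every nonzero point of this cone. It therefore attains its maximum over $\{\Phi\le c_0\}$, at a point $z^0=(u^0,y^0)$ with $\Phi(z^0)=c_0$. At that point $\nabla\Phi$ is nonzero and proportional to the gradient of this linear function.

Thus the law $p(z^0)/r(z^0)\in\HC(C_4)$ has the same mean as the uniform law. The uniform law is hard-core, so the two laws agree. By \eqref{eq:sigma}, $\sigma(z^0)>0$. Fix a smooth, compactly supported $\chi\ge0$ on $\R^4$ with $\chi(y^0)>0$.

\emph{The weak form of the equation.} Write
\[
\D(g(\Phi)p)=\sum_{j=1}^2A_jB_j\big(g(\Phi)P_j\big),
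\]
where $(A_1,B_1,P_1)=(\partial_u-\partial_2,\ \partial_u-\partial_4,\ p_{13})$ and $(A_2,B_2,P_2)=(\partial_1,\ \partial_3,\ p_{24}-r)$. Each $e_I$ is the indicator of a polyhedron, so its variation on unit balls is uniformly bounded. Averaging over translates shows that each $B_jP_j$ is a locally finite signed measure $\nu_j$.

In the coordinates \eqref{eq:coordinates} we have $du\,dy=r^{-1}dc\,dy$. For smooth $g$ and $\phi\in C_c^\infty(\Omega)$, the product rule gives
\begin{equation}\label{eq:weak}
-\langle\D(g(\Phi)p),\phi\rangle=\sum_j\int(A_j\phi)\,g(\Phi)\,d\nu_j+\sum_j\iint\frac{(A_j\phi)(B_j\Phi)P_j}{r}\,dy\,dg(c).
\end{equation}
This extends by mollification to every continuous $g$ of locally bounded variation. Indeed, the mollified functions converge locally uniformly, their derivatives converge weakly as measures, and the integrands are continuous with compact support.

If $g$ is a multiplier, the right side of \eqref{eq:weak} vanishes. By approximation, it also vanishes for $\phi\in C_c^1(\Omega)$. Take $\phi=\psi(\Phi)\chi(y)$ with $\psi\in C_c^\infty(J)$. Then $A_j\phi=\psi'(\Phi)\chi A_j\Phi+\psi(\Phi)A_j\chi$, and we obtain the following identity of distributions on $J$:
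\begin{equation}\label{eq:ode}
(g\mu_1+sg')'=g\mu_0+vg'.
\end{equation}
Here $\mu_1$ and $\mu_0$ are the images under $\Phi$ of the measures $\chi\sum_j(A_j\Phi)\nu_j$ and $\sum_j(A_j\chi)\nu_j$ on $\Omega$. They are locally finite by \eqref{eq:coordinates}. The functions
\[
s(c)=\int\frac{\chi\,\sigma}{r}\,dy,\qquad v(c)=\sum_j\int\frac{(A_j\chi)(B_j\Phi)P_j}{r}\,dy,
\]
with the integrands evaluated on the level $\Phi=c$, are continuous. None of $\mu_0,\mu_1,s,v$ depends on $g$. Since $\sigma\ge0$ and $\sigma(z^0)>0$, we have $s>0$ near $c_0$.

\emph{Solving the equation.} Taking $g=1$ in \eqref{eq:ode} gives $\mu_1'=\mu_0$. So $\mu_1$ is a function of locally bounded variation. As $g$ is continuous, $(g\mu_1)'=g\mu_0+\mu_1g'$. Near $c_0$, the measure $w=sg'$ therefore satisfies
\[
w'=\frac{v-\mu_1}{s}\,w,
\]
with a locally bounded coefficient. Its derivative is a measure, so $w$ is a locally bounded function. The equation then makes $w$ locally Lipschitz, and
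\[
w(c)=w(c_0)\exp\int_{c_0}^c\frac{v-\mu_1}{s}.
\]
Hence, near $c_0$, the function $g$ is $C^1$ and $g'$ vanishes either everywhere or nowhere. The point $c_0$ was arbitrary and $J$ is connected, so a multiplier whose derivative vanishes at one point is constant. The linear map $g\mapsto(g(c_0),g'(c_0))$ is therefore injective on the space of multipliers. \qed

\end{document}
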